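# The Sign Problem in a Window of the Microscopic Dirac Spectrum at Nonzero Baryon Chemical Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unquenched spectral density of the Dirac operator at nonzero chemical potential oscillates with an exponentially large amplitude. We determine how much of the sign problem these oscillations contain, and how much of it can be removed by integrating out eigenvalues. We take the microscopic limit of Osborn's random matrix model with $N_f$ massive quarks at fixed topology. We then let $\alpha=\mu^2F_\pi^2V\to\infty$, with masses and spectral regions fixed in units of the width of the eigenvalue strip. For every bounded open window with finitely many components, we prove that the growth rate of the total variation of the complex eigenvalue distribution is given by a shortest path problem. For one flavor with mass inside the strip, the density carries at most $2/3$ of the exponent of the average phase, and the $k$-point function at most $2k/(2k+1)$. Integrating out a compact region of the open right half of the strip, with on average $M$ eigenvalues, improves the average phase by at most $\exp(N_fM/2+o(\alpha))$. These bounds are sharp. For equal masses inside the strip and any $k$, we also construct windows that carry nearly the whole exponent although their first $k$ correlation functions are quenched up to exponentially small terms.

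## I. INTRODUCTION

At nonzero baryon chemical potential the quark determinant of QCD is complex. A reweighting calculation samples a positive weight and moves the phase into the observable, and its cost is governed by the average of this phase (see [1] for a review). The average phase can only improve if some degrees of freedom are integrated out exactly before sampling, but it is usually hard to tell by how much. In this paper we answer this question for the low-lying eigenvalues of the Dirac operator in a random matrix model.

The model is that of Osborn [2]. Its unquenched microscopic spectral density was obtained in [2] and by Akemann, Osborn, Splittorff and Verbaarschot [3], who found oscillations that grow exponentially with $\alpha=\mu^2F_\pi^2V$. They proposed the unquenched spectrum as a test for methods that address the sign problem. The oscillations were later shown to produce the discontinuity of the chiral condensate [4]. They are exponentially large in an ellipse that extends from the quark mass to beyond the edge of the quenched spectrum [4, 5]. Distributions of individual eigenvalues were studied in [6].

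The phase of the whole determinant has been studied separately [7, 8, 9]. For two degenerate flavors and $2\mu>m_\pi$, its average decays as $\exp[-2\alpha(1-m_\pi^2/4\mu^2)^2]$ [7]. These works describe two extremes, in which one keeps either a single eigenvalue or all of them. We are not aware of a result on the exponent in between, where one keeps $k$ eigenvalues or all eigenvalues in a given region.

We compute both exponents exactly. The number of flavors and the topological charge are fixed, and the masses are positive. The microscopic limit is taken first. It is followed by $\alpha\to\infty$, with the masses and the region scaled with the width of the eigenvalue strip. The region can be any bounded open set with finitely many components. Each quark turns out to contribute through a chain of eigenvalues that leads from its mass to the edge of the strip, and a step of the chain costs half its squared length (Theorem 1). This has three consequences.

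1. For $N_f$ equal masses inside the strip, the density carries at most the fraction $2/(3N_f)$ of the full exponent, and the $k$-point function at most $2k/(2k+N_f)$. An arbitrarily thin corridor from the mass to the edge carries all of it.
2. Integrating out a compact region of the open right half-strip, with on average $M$ eigenvalues, gains at most a factor $\exp(N_fM/2+o(\alpha))$. For equal masses, a disc around the mass attains this bound (Theorem 3).
3. For equal masses inside the strip and any $k$, a window can look quenched in its first $k$ correlation functions and still carry nearly the full exponent (Theorem 4). The sign problem is therefore not confined to the oscillating region.

All statements are proved for the random matrix model. Their application to QCD rests on the usual universality argument [3], which we do not examine.

The lower bounds come from an expansion of the correlation functions in chains, where the main task is to exclude cancellations. The upper bounds combine an exponential conjugation of the kernel, in the manner of Combes and Thomas [10], with a norm estimate for free fermions. The latter is a non-Hermitian counterpart of a trace distance bound of Bittel, Mele, Eisert and Leone [11]. Theorem 3 also uses the level set argument of Talenti [12].

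In section II we define the sign problem of a window and state the general result. The correlation functions are given and estimated in section III. Their growth rate is derived in section IV, and that of the total variation in section V. Section VI contains the consequences and explicit examples. Two auxiliary estimates are proved in the appendices.

## II. THE SIGN PROBLEM IN A SPECTRAL WINDOW

The random matrix Dirac operator is

$$
\mathcal D=2N\begin{pmatrix}0&i\Phi+\mu\Psi\\ i\Phi^\dagger+\mu\Psi^\dagger&0\end{pmatrix},\tag{1}
$$

where $\Phi$ and $\Psi$ are $(N+\nu)\times N$ matrices with independent centered complex Gaussian entries of variance $1/N$. The Gaussian average is denoted by $\langle\cdots\rangle$. Because of the factor $2N$, eigenvalues and masses are measured in units of $1/\Sigma V$. The microscopic limit is $N\to\infty$ at fixed masses and fixed $\alpha=2N\mu^2$.

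From each pair $\pm z_j$ of nonzero eigenvalues we keep the one in the open right half-plane $\mathbb H$. We write $n=N_f\ge1$ and

$$
z=2\alpha\zeta,\qquad m_f=2\alpha u_f,\qquad u_f>0 .\tag{2}
$$

For large $\alpha$ the quenched eigenvalues fill the half-strip $0<\operatorname{Re}\zeta<1$ with density $\alpha/\pi$ [3]. For equal masses $u=m_\pi^2/4\mu^2$. Unquenched averages are obtained by inserting

$$
R_N=\prod_{f=1}^n\det(\mathcal D+m_f)\Big/\Big\langle\prod_{f=1}^n\det(\mathcal D+m_f)\Big\rangle .\tag{3}
$$

The average phase in the phase quenched theory is $1/\langle|R_N|\rangle$.

For a bounded open set $A\subset\mathbb H$, let $P_A$ be the microscopic limit of the unquenched distribution of $\{\zeta_j\}\cap A$. It is a complex measure of total mass one. We denote its correlation functions by $\rho_p$, with $\rho_0=1$, and define

$$
S(A)=\sup_{|F|\le1}\Big|\int F\,dP_A\Big|,\qquad S_k(A)=\sum_{p=0}^k\frac1{p!}\int_{A^p}|\rho_p| .\tag{4}
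$$

The total variation $S(A)$ is the sign problem that remains when everything except the eigenvalues in $A$ has been integrated out. Indeed, suppose that some method produces a random configuration in $A$ and a complex weight $R$, with $\mathbb E[RF]=\int F\,dP_A$ for all bounded $F$. Then its average phase $|\mathbb ER|/\mathbb E|R|$ is at most $1/S(A)$, and sampling from $|P_A|/S(A)$ attains this value. For $A\subset A'$ we have

$$
1\le S(A)\le S(A')\le\liminf_{N\to\infty}\langle|R_N|\rangle .\tag{5}
$$

We call $A$ a *window* if, in addition, it has finitely many connected components. For $\zeta,\eta\in\mathbb H$ we introduce the cost of ending a chain and the cost of a step,

$$
q(\zeta)=(1-\operatorname{Re}\zeta)^2,\qquad
b(\zeta,\eta)=\begin{cases}\frac12\min_\pm|\zeta\pm\eta|^2,&\operatorname{Re}(\zeta+\eta)<2,\\ \infty,&\text{otherwise.}\end{cases}\tag{6}
$$

The least cost of a chain that starts at $\zeta_0\in\mathbb H$ and makes at most $k$ steps in $A$ is

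$$
h_k(\zeta_0)=\inf\Big\{\sum_{j=1}^pb(\zeta_{j-1},\zeta_j)+q(\zeta_p)\;:\;0\le p\le k,\ \ \zeta_1,\dots,\zeta_p\in A\Big\},\tag{7}
$$

and we put $h=\inf_kh_k$. Our general result is the following.

**Theorem 1.** *Fix $\nu\ge0$, $k\ge0$, a window $A$, and $u_1,\dots,u_n>0$, not necessarily distinct. Then*

$$
\lim_{\alpha\to\infty}\frac1\alpha\log S_k(A)=\max_{k_1+\dots+k_n\le k}\ \sum_{f=1}^n\big[q(u_f)-h_{k_f}(u_f)\big],\tag{8}
$$

$$
\lim_{\alpha\to\infty}\frac1\alpha\log S(A)=\sum_{f=1}^n\big[q(u_f)-h(u_f)\big].\tag{9}
$$

In the proof the step cost appears in the form

$$
c(\zeta,\eta)=\min\{b(\zeta,\eta),\,q(\zeta)+q(\eta)\}.
$$

We will use three elementary properties.

**(a)** If $\operatorname{Re}\zeta\ge1$ and $\operatorname{Re}(\zeta+\eta)\le2$, then $|\zeta\pm\eta|\ge2(\operatorname{Re}\zeta-1)$. Hence $c(\zeta,\eta)\ge q(\zeta)=h(\zeta)$ whenever $\operatorname{Re}\zeta\ge1$. The same inequality shows that $c$ has no jump at $\operatorname{Re}(\zeta+\eta)=2$. Thus $c$ is Lipschitz on bounded sets.

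**(b)** Replacing $b$ by $c$ does not change (7), because a chain can be ended just before a step of cost $q(\zeta)+q(\eta)$ without increasing its cost. Moreover $0\le h\le q$, and

$$
h(\zeta)\le c(\zeta,\eta)+h(\eta)\qquad(\zeta\in\mathbb H,\ \eta\in A).\tag{10}
$$

**(c)** On $A\cap\{\operatorname{Re}\zeta<1\}$, (10) gives $|h(\zeta)-h(\eta)|\le\frac12|\zeta-\eta|^2$. So $h$ is constant on each component of this set. If the closure of a component meets the edge $\operatorname{Re}\zeta=1$, the constant is zero, since $h\le q$. Every other component is a component of $A$. Therefore $h$ takes finitely many values on $A\cap\{\operatorname{Re}\zeta<1\}$.

## III. CORRELATION FUNCTIONS FROM THE RANDOM MATRIX MODEL

### A. The microscopic limit

We recall the solution of the model [2, 3]. Let $J(z)=z^{-\nu}I_\nu(z)$ and $\delta=z\,d/dz$, and define

$$
\begin{aligned}
w(\zeta)&=\frac{2\alpha}{\pi}|z|^{2\nu+2}K_\nu\Big(\frac{|z|^2}{4\alpha}\Big)e^{-\operatorname{Re}(z^2)/4\alpha},\\
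T(v,v')&=\int_0^1dt\,t^{2\nu+1}e^{-2\alpha t^2}J(vt)J(v't),\\
W(v_1,\dots,v_n)&=\det\big[\delta^{l-1}J(v_i)\big]_{l,i=1}^n .
\end{aligned}\tag{11}
$$

The weight $w$ includes the Jacobian of $z=2\alpha\zeta$. The quenched correlation functions are $\rho_p^{(0)}=\det[K(\zeta_i,\zeta_j)]$, where

$$
K(\zeta,\eta)=\sqrt{w(\zeta)w(\eta)}\;T(2\alpha\zeta,2\alpha\bar\eta).
$$

This kernel is the limit, uniform on bounded sets, of the kernels of the orthogonal projections onto the first $N$ weighted Laguerre polynomials $p_j$. In particular, $0\le K\le1$ as an operator on $L^2(A)$.

The unquenched correlation functions are

$$
\rho_p=\frac{\det\mathcal M}{W(m_1,\dots,m_n)}\prod_{j=1}^pw(\zeta_j).\tag{12}
$$

The matrix $\mathcal M$ has one column for each $v\in(m_1,\dots,m_n,z_1,\dots,z_p)$, with entries

$$
J(v),\ \dots,\ \delta^{n-1}J(v),\ \ T(v,\bar z_1),\ \dots,\ T(v,\bar z_p).
$$

Taking a Schur complement gives the equivalent form

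$$
\rho_p=\det[L(\zeta_i,\zeta_j)],\qquad L(\zeta,\eta)=K(\zeta,\eta)-\sum_{f=1}^n\phi_f(\zeta)\psi_f(\eta),\tag{13}
$$

$$
\phi_f(\zeta)=e^{\alpha(2u_f-1)}\sqrt{w(\zeta)}\,\frac{W(m)|_{m_f\to z}}{W(m)},\qquad
\psi_f(\eta)=e^{\alpha(1-2u_f)}\sqrt{w(\eta)}\,T(m_f,2\alpha\bar\eta).
$$

To obtain (13), subtract from each $p_j$ with $j<N$ the combination of $p_N,\dots,p_{N+n-1}$ that agrees with it at the masses. The resulting polynomials are divisible by $\prod_f(m_f^2-z^2)$ and are biorthogonal to $p_0,\dots,p_{N-1}$, so they give the unquenched kernel. The span of $p_N,\dots,p_{N+n-1}$ equals that of $\delta^lp_{N+n-1}$ with $l<n$. Finally, $p_{N+n-1}(z)/p_{N+n-1}(0)\to J(z)/J(0)$ locally uniformly.

At coinciding masses one first cancels the Vandermonde determinant $\Delta(m)$ between numerator and denominator. The density of $P_A$ on configurations of $p$ points is

$$
\frac1{p!}\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{A^l}\rho_{p+l}.\tag{14}
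$$

The kernels converge uniformly on $A\times A$. By Hadamard's inequality and (14), the limit that defines $P_A$ therefore exists in total variation.

### B. Estimates for large $\alpha$

From now on $\alpha$ is large, and all scaled variables lie in a bounded subset of $\mathbb H$. We write $X\lesssim Y$ if $|X|\le\alpha^CY$ for a constant $C$, and $X\asymp Y$ if also $|X|\ge\alpha^{-C}Y$. Let $x=\operatorname{Re}\zeta$ and $x'=\operatorname{Re}\eta$.

We use the standard bounds

$$
t^{\nu+1}K_\nu(t)\le C(1+t)^{\nu+1/2}e^{-t},\qquad |J^{(l)}(v)|\le Ce^{|\operatorname{Re}v|},
$$

and the corresponding asymptotic forms. They give

$$
w(\zeta)\lesssim e^{-2\alpha x^2},\qquad W(v)\lesssim e^{\sum_i\operatorname{Re}v_i}.\tag{15}
$$

On compact subsets of $\mathbb H$ the first relation holds with $\asymp$. If all $v_i/2\alpha$ lie in such a subset, then

$$
W(v)=\Delta(v)\prod_iJ(v_i)\,\big(1+O(1/\alpha)\big).\tag{16}
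$$

Indeed, $\delta^lJ(v)=v^lJ(v)(1+O(1/\alpha))$ on a neighborhood of the subset. Thus

$$
(2\alpha)^{-n(n-1)/2}\,W(v)\Big/\prod_iJ(v_i)-\Delta(v/2\alpha)
$$

is an antisymmetric analytic function of size $O(1/\alpha)$. By the maximum principle it remains $O(1/\alpha)$ after division by $\Delta(v/2\alpha)$.

The kernel satisfies

$$
T(2\alpha\zeta,2\alpha\bar\eta)\lesssim e^{\alpha[x^2+x'^2-c(\zeta,\eta)]}.\tag{17}
$$

To see this, note that the integrand in (11) is at most $Ct^{2\nu+1}$ times the exponential of

$$
2\alpha[(x+x')t-t^2]=\alpha[x^2+x'^2-q(\zeta)-q(\eta)]-2\alpha(t-1)(t+1-x-x').
$$

For $x+x'\ge2$ the last term is nonpositive on $[0,1]$, and (17) follows. For $x+x'<2$ it is at most $-2\alpha(t-1)^2$ on $[1,\infty)$. We then extend the integral to infinity and use Weber's formula [13], which gives

$$
T(2\alpha\zeta,2\alpha\bar\eta)=\frac{e^{\alpha(\zeta^2+\bar\eta^2)/2}J(\alpha\zeta\bar\eta)}{(4\alpha)^{\nu+1}}+O\big(e^{\alpha[x^2+x'^2-q(\zeta)-q(\eta)]}\big).\tag{18}
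$$

Since $\frac12\operatorname{Re}(\zeta^2+\bar\eta^2)+|\operatorname{Re}\zeta\bar\eta|=x^2+x'^2-b(\zeta,\eta)$, this proves (17). On compact sets where $b(\zeta,\eta)<q(\zeta)+q(\eta)$ and $\operatorname{Re}\zeta\bar\eta\ne0$, the first term of (18) dominates exponentially and (17) holds with $\asymp$.

### C. Coinciding masses

To treat equal and unequal masses together, we allow bounded complex shifts,

$$
m_f=2\alpha u_f+s_f .
$$

Since $c$ and $q$ are Lipschitz, the shifts change the above bounds only by constant factors. By (12) and (16), $\rho_p$ is analytic in the $s_f$.

The value of $\rho_p$ at $s=0$ is therefore its mean over the circle $s_f=fe^{i\vartheta}$. By (14) the same holds for $P_A$. *It is thus enough to prove upper bounds uniformly on this circle.*

On the circle $|m_f-m_g|\ge1$ for $f\ne g$, so that $W(m)\asymp e^{2\alpha\sum_fu_f}$. It follows that

$$
K(\zeta,\eta)\lesssim e^{-\alpha c(\zeta,\eta)},\qquad \phi_f(\zeta)\lesssim e^{-\alpha q(\zeta)},\qquad \psi_f(\eta)\lesssim e^{\alpha[q(u_f)-c(u_f,\eta)]}.\tag{19}
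$$

By property (a), $q(u_f)-c(u_f,\eta)\le1$. We can write $\rho_p=\det\left(\begin{smallmatrix}1_n&\psi\\ \phi&K\end{smallmatrix}\right)$, and Hadamard's inequality gives

$$
|\rho_p|\le e^{n\alpha}\big(\alpha^C\sqrt{p+n}\big)^{p+n},\tag{20}
$$

with $C$ independent of $p$.

## IV. GROWTH OF THE CORRELATION FUNCTIONS

### A. Expansion in chains

The Laplace expansion of $\det\mathcal M$ along its first $n$ rows reads

$$
\det\mathcal M=\sum_\pi t_\pi,\qquad t_\pi=\pm W(E_\pi)\prod_{j=1}^pT(\pi(j),\bar z_j).\tag{21}
$$

Here $\pi$ runs over the injections of $\{1,\dots,p\}$ into the columns, and $E_\pi$ is the set of the $n$ remaining columns.

We represent $\pi$ by a diagram with an arrow from $\pi(j)$ to $z_j$. Each eigenvalue has one incoming arrow, the masses have none, and each vertex has at most one outgoing arrow. A diagram therefore consists of cycles and of $n$ disjoint chains. Each chain starts at a mass and ends in $E_\pi$, possibly without making a step.

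In scaled variables we assign to the diagram the cost

$$
\mathcal C(\pi)=\sum_{j=1}^pc(\pi(j),\zeta_j)+\sum_{\eta\in E_\pi}q(\eta).
$$

Now insert (15) and (17), and use $2x=x^2+1-q(\zeta)$ in both determinants $W$. All terms $x^2$ cancel. With $q_0=\sum_fq(u_f)$ we find, uniformly for bounded shifts,

$$
e^{-2\alpha\sum_fu_f}\;t_\pi\prod_jw(\zeta_j)\lesssim e^{\alpha[q_0-\mathcal C(\pi)]}.\tag{22}
$$

Cycles have nonnegative cost. By property (b), every diagram with $p\le k$ has cost at least

$$
\mathcal C_k=\min_{k_1+\dots+k_n\le k}\sum_fh_{k_f}(u_f).
$$

This proves the upper bound in (8).

### B. Absence of cancellations

For the lower bound we must find a region in which the largest terms of (21) do not cancel.

Fix $\epsilon>0$ and choose chains in $A$ with at most $k$ steps in total and cost below $\mathcal C_k+\epsilon$. Since $A$ is open, we can move their points slightly so that the real and imaginary parts $x_j,y_j$ are algebraically independent over $\mathbb Q(u_1,\dots,u_n)$. The points are then distinct, they differ from the $u_f$, and $\operatorname{Re}\zeta_i\bar\zeta_j\ne0$.

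Let $\mathcal C_*<\mathcal C_k+\epsilon$ be the least cost of any diagram on any subset of these points. Let $Y$ be a subset of smallest size that carries a diagram of this cost. We call the diagrams on $Y$ of cost $\mathcal C_*$ *optimal*. If $Y$ is empty, then $\mathcal C_*=q_0$, and $S_k\ge1$ is the required bound. We therefore assume that $Y$ is not empty.

An optimal diagram has no cycle, since a cycle could be deleted. Every arrow $\zeta\to\eta$ satisfies $b(\zeta,\eta)<q(\zeta)+q(\eta)$, since otherwise $\eta$ and its successors could be deleted. The cost is thus a sum of terms $\frac12|\zeta_i\pm\zeta_j|^2$, $\frac12|u_f-\zeta_j|^2$, $(1-x_j)^2$ and $(1-u_f)^2$. By algebraic independence, all optimal diagrams give the same polynomial in the $x_j,y_j$.

This polynomial determines the chains:

- The coefficient of $y_iy_j$, $i\ne j$, is nonzero exactly when $\zeta_i$ and $\zeta_j$ are joined.
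- The coefficients of $x_j^2$ and $y_j^2$ differ exactly when $\zeta_j$ ends a chain.
- For the first point $\zeta_j$ of a chain, the coefficient of $x_j$ then gives the value of the mass at which the chain starts.

Consequently the optimal diagrams form a single orbit under permutations of flavors of equal mass. On a small compact neighborhood $U$ of $Y$ in $A^{|Y|}$ the strict inequalities above persist. There the optimal diagrams have a common cost $\mathcal C_*(\zeta)<\mathcal C_k+\epsilon$, and every other diagram costs more by a fixed positive amount.

Let $F_u$ be the set of flavors with $u_f=u$. Fix an optimal diagram $\pi_0$, and let $G_u\subset F_u$ be the flavors whose chains make no step. For $f\in F_u\setminus G_u$, let $\eta_f$ be the first point of the chain and put $\theta_f=(u+\bar\eta_f)/2$. These numbers are distinct for given $u$. They satisfy $\operatorname{Re}\theta_f<1$, because $b(u,\eta_f)$ is finite.

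From (16) and (18), uniformly on $U$ and for bounded shifts,

$$
t_{\pi_0}=\Lambda\Big[\prod_u\Big(\Delta(s_{G_u})\prod_{f\in G_u}e^{s_f}\prod_{f\in F_u\setminus G_u}e^{\theta_fs_f}\Big)+o(1)\Big].
$$

The factor $\Lambda$ does not depend on the shifts, and (22) holds with $\asymp$ when $t_{\pi_0}$ is replaced by $\Lambda$.

The sum of the optimal terms is the antisymmetrization of $t_{\pi_0}$ within each $F_u$, divided by $\prod_u|G_u|!$. The other terms are exponentially smaller than $\Lambda$ by (22). Hence

$$
\det\mathcal M=\pm\Lambda\Big[\prod_u\det\big[\chi_{u,i}(s_f)\big]_{i,\;f\in F_u}+o(1)\Big],\tag{23}
$$

where the functions $\chi_{u,i}(s)$ are $s^le^s$ for $0\le l<|G_u|$ and $e^{\theta_fs}$ for $f\in F_u\setminus G_u$.

We divide (23) by $\prod_u\Delta(s_{F_u})$ and set the shifts to zero. This extracts a Taylor coefficient, so the error remains $o(1)$ by Cauchy's formula. Each determinant becomes a nonzero constant times the Wronskian of the $\chi_{u,i}$ at zero. These functions are a fundamental system of a linear differential equation with constant coefficients. The Wronskians therefore do not vanish, and they are bounded away from zero on $U$.

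By (16), the same operation turns $W(m)$ into a quantity $\asymp e^{2\alpha\sum_fu_f}$. We conclude that

$$
\rho_{|Y|}\asymp e^{\alpha[q_0-\mathcal C_*(\zeta)]}\qquad\text{on }U.
$$

Integrating over $U$ and letting $\epsilon\to0$ completes the proof of (8).

## V. GROWTH OF THE TOTAL VARIATION

### A. The lower bound

Let $\kappa_p$ be the mass that $|P_A|$ gives to configurations of $p$ points. By the definition of the correlation functions and by (14),

$$
S_k(A)\le\sum_p\kappa_p\sum_{j\le k}\binom pj,\qquad \kappa_p\le\sum_{r\ge p}\binom rp\frac1{r!}\int_{A^r}|\rho_r| .
$$

Take $p_0=\alpha^{C'}$ with $C'$ sufficiently large. Then (20) gives

$$
\sum_{p>p_0}2^p\kappa_p\le\sum_{r>p_0}\frac{3^r}{r!}\int_{A^r}|\rho_r|\le1 .
$$

Therefore $S_k(A)\le(1+p_0)^kS(A)+1\lesssim S(A)$. Applying (8) and letting $k\to\infty$ yields the lower bound in (9).

### B. The upper bound

A window that meets the strip contains of order $\alpha$ eigenvalues. We therefore cannot estimate (14) term by term without losing an exponential factor. Instead we use the following inequality, proved in Appendix A.

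Suppose that a complex measure $P$ on finite configurations in $A$ satisfies

$$
\int\prod_jt(\zeta_j)\,dP=\det\big(1+(t-1)L'\big)
$$

for all step functions $t$. Suppose also that $L'=K+\sum_ia_i\otimes a_i'$, where $K$ is of trace class, $0\le K\le1$, and $\sum_i\|a_i\|\,\|a_i'\|<\infty$ in $L^2(A)$. Then the total variation obeys

$$
\|P\|\le\prod_i\big(1+4\|a_i\|\,\|a_i'\|\big).\tag{24}
$$

The measure $P_A$ has this generating function with $L'=e^{\alpha g}Le^{-\alpha g}$, for any bounded function $g$ on $A$. We fix $0<\epsilon<1$ and choose

$$
g=(1-\epsilon)\max(h-\epsilon,0).
$$

Then $h-C\epsilon\le g\le q$. From (19) and (10) we obtain

$$
\|e^{\alpha g}\phi_f\|\lesssim1,\qquad \|e^{-\alpha g}\psi_f\|\lesssim e^{\alpha[q(u_f)-h(u_f)+C\epsilon]}.\tag{25}
$$

It remains to show that the conjugation hardly changes the quenched kernel. Put $\mathcal E=e^{\alpha g}Ke^{-\alpha g}-K$. The kernel $\mathcal E(\zeta,\eta)$ vanishes unless $g(\zeta)\ne g(\eta)$. We claim that in this case $c(\zeta,\eta)\ge c_0$ for some fixed $c_0>0$.

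Since $c$ is symmetric, we may assume that $h(\zeta)>h(\eta)$, and then $h(\zeta)>\epsilon$. There are three cases.

- If $\operatorname{Re}\zeta\ge1$, then $c\ge h(\zeta)>\epsilon$ by property (a).
- If $\operatorname{Re}\eta\ge1$, then $c\ge h(\eta)$ by (a), and $c\ge h(\zeta)-h(\eta)$ by (10). Hence $c>\epsilon/2$.
- If both points are inside the strip, then $c\ge h(\zeta)-h(\eta)$. This is at least the smallest gap between the finitely many values in property (c).

This proves the claim. By (10) we also have $|g(\zeta)-g(\eta)|\le(1-\epsilon)c(\zeta,\eta)$. Together with (19) this gives

$$
\mathcal E(\zeta,\eta)\lesssim e^{-\epsilon c_0\alpha}.\tag{26}
$$

To pass to the trace norm, expand both functions $J$ in $T$ in powers. The coefficient of $v^{2j}$ in $J(v)$ is at most $1/(2j)!$, and $|z|\le C\alpha$ on $A$. Thus $K$ is a sum of rank one kernels that converges uniformly and in trace norm. The terms in which one of the two indices exceeds $\alpha^2$ have total trace norm $O(e^{-\alpha^2})$, both before and after the conjugation.

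Up to this error, $\mathcal E$ has rank $O(\alpha^2)$. Its trace norm is therefore at most $C\alpha$ times its Hilbert–Schmidt norm, plus $o(1)$. By (26), $\|\mathcal E\|_1\to0$.

We now apply (24) to

$$
L'=K+\mathcal E-\sum_fe^{\alpha g}\phi_f\otimes e^{-\alpha g}\psi_f,
$$

using the singular value decomposition of $\mathcal E$. With (25) the result is

$$
S(A)\le e^{4\|\mathcal E\|_1}\prod_f\Big(1+\alpha^Ce^{\alpha[q(u_f)-h(u_f)+C\epsilon]}\Big).
$$

Since $q\ge h$ and $\epsilon$ is arbitrary, this proves (9) and completes the proof of Theorem 1.

## VI. RESULTS AND EXPLICIT EXAMPLES

### A. The full sign problem

We first identify the exponent with which a window should be compared. Let

$$
\sigma_{\rm tot}=\sum_{f:\,u_f<1}(1-u_f)^2 .
$$

Suppose that one component of $A\cap\{\operatorname{Re}\zeta<1\}$ contains all $u_f<1$ and reaches the edge. Then $h(u_f)=0$ for these flavors by (c), while $h(u_f)=q(u_f)$ for the others by (a). The rate (9) is therefore $\sigma_{\rm tot}$, however thin the component is and whichever route it takes. The whole random matrix does not have a larger exponent.

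**Theorem 2.** *For fixed $\nu$ and $u_1,\dots,u_n>0$, both the lower and the upper limit of $\langle|R_N|\rangle$ as $N\to\infty$ are $\exp(\alpha\sigma_{\rm tot}+o(\alpha))$.*

The lower bound follows from (5) and the window just described. The upper bound is proved in Appendix B. For two equal masses this is the result of [7]. The theorem also covers odd $N_f$ and unpaired masses, for which the phase quenched weight is not a polynomial in the matrix elements.

### B. The spectral density and the $k$-point functions

Let $u<1$. For a chain of $p\le k$ steps with real parts $u=x_0,x_1,\dots,x_p$, the Cauchy–Schwarz inequality gives

$$
(1-u)^2\le(2p+1)\Big[\frac12\sum_{j=1}^p(x_j-x_{j-1})^2+(1-x_p)^2\Big].
$$

Hence $h_k(u)\ge(1-u)^2/(2k+1)$. Equality is attained by the real chain $\zeta_j=u+2j(1-u)/(2k+1)$, $j=1,\dots,k$. For every window we therefore obtain

$$
\lim_{\alpha\to\infty}\frac1\alpha\log S_k(A)\le\max_{k_1+\dots+k_n\le k}\ \sum_{f:\,u_f<1}\frac{2k_f}{2k_f+1}(1-u_f)^2 .\tag{27}
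$$

If $\min_fu_f<1$ and $A$ contains the real interval $(\min_fu_f,1)$, then (27) is an equality. The rate then increases strictly with $k$, so it is also the growth rate of $\int_{A^k}|\rho_k|$ itself.

For equal masses inside the strip, the density thus carries at most $2\sigma_{\rm tot}/(3N_f)$. By concavity, the $k$-point function carries at most

$$
\frac{2k}{2k+N_f}\,\sigma_{\rm tot},
$$

and this value is attained when $N_f$ divides $k$. No correlation function of fixed order shows the full sign problem.

The case $k=N_f=1$ can also be read off from the asymptotic density in [4, 5]. For the parameters $\alpha=100$, $u=1/2$ used in [3], the factor $e^{2\alpha(1-u)^2/3}$ times the plateau height $1/4\pi\alpha$ in the $z$-plane is about $e^{9.5}$. This agrees with the amplitude $e^{10}$ reported there. The full exponent for these parameters is $\alpha\sigma_{\rm tot}=25$.

### C. Integrating out eigenvalues

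Next we ask how much can be gained by integrating out a given number of eigenvalues. Let $\Omega_H=\{0<\operatorname{Re}\zeta<1,\ |\operatorname{Im}\zeta|<H\}$.

**Theorem 3.** *Fix $\nu$, $u_1,\dots,u_n>0$, a window $\Omega\supset\Omega_H$, and a compact set $B\subset\Omega_H$. Let $M=\alpha|B|/\pi$, which to leading order is the mean number of quenched eigenvalues in $B$. Then*

$$
S(\Omega\setminus B)\ge\exp\Big(\alpha\sigma_{\rm tot}-\frac{N_fM}{2}+o(\alpha)\Big).\tag{28}
$$

*Equality holds if all $u_f$ equal $u<1$ and $B$ is a closed disc centered at $u$.*

For a disc of radius $r$, the first step from $u$ costs at least $r^2/2<q(u)$, and the remaining cost can be made arbitrarily small. Thus $\alpha h(u)=\alpha r^2/2=M/2$, which gives the case of equality.

For the inequality, (5) allows us to take $\Omega=\Omega_H$ and to enlarge $B$ to a finite union of closed squares in $\Omega_H$ with almost the same area. Then $A=\Omega_H\setminus B$ is a window. By Theorem 1 it suffices to show that

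$$
2\pi h(u)\le|B|\qquad\text{for }0<u<1 .\tag{29}
$$

On $(\mathbb C\setminus B)\cup\{u\}$, let $\tilde h$ equal $h$ inside $\Omega_H$ and zero outside. By property (c), $\tilde h$ takes finitely many values and vanishes near $\partial\Omega_H$. For $\zeta\notin B$ and every $\eta$ in the domain of $\tilde h$ we have

$$
\tilde h(\eta)\le\tilde h(\zeta)+\tfrac12|\zeta-\eta|^2 .
$$

This is trivial if $\eta\notin\Omega_H$, and it follows from (10) if both points lie in $\Omega_H$. If only $\eta$ does, we apply (10) to a point of the segment $[\eta,\zeta]$ just inside $\partial\Omega_H$.

Now define, on the whole plane,

$$
\varphi(\zeta)=\sup_\eta\big[\tilde h(\eta)-\tfrac12|\zeta-\eta|^2\big].
$$

Then $\varphi=\tilde h$ outside $B$, and $\varphi(u)\ge h(u)$. The function $\varphi+\frac12|\zeta|^2$ is convex. Hence $\varphi$ is continuous, has compact support, and satisfies $\nabla^2\varphi\ge-2$ as a distribution.

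Suppose first that $\varphi$ is smooth. Let $t\in(0,\max\varphi)$ be a regular value, and let $V>0$ be the area of $\{\varphi>t\}$. The isoperimetric inequality, the Cauchy–Schwarz inequality and the divergence theorem give, as in [12],

$$
4\pi V\le\Big(\int_{\varphi=t}d\ell\Big)^2\le\int_{\varphi=t}|\nabla\varphi|\,d\ell\int_{\varphi=t}\frac{d\ell}{|\nabla\varphi|}\le2V\int_{\varphi=t}\frac{d\ell}{|\nabla\varphi|}.
$$

By Sard's theorem and the coarea formula,

$$
|\{t_1<\varphi<t_2\}|\ge2\pi(t_2-t_1)\qquad(0\le t_1<t_2\le\max\varphi).
$$

This inequality extends to our $\varphi$: apply it to uniformly convergent mollifications, on slightly smaller intervals.

The finitely many values of $\tilde h$ divide $(0,h(u))$ into open intervals. Their preimages under $\varphi$ are disjoint subsets of $B$. Adding their areas gives (29) and proves Theorem 3.

### D. A window that looks quenched

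Our last example shows that the sign problem of a window cannot be inferred from any fixed number of its correlation functions.

**Theorem 4.** *Let all $u_f$ equal $u\in(0,1)$, and fix $\nu$, $k\ge1$ and $0<\epsilon<u/3$. There is a connected window $A$ inside the strip such that*

$$
\max_{p\le k}\ \sup_{A^p}\big|\rho_p-\rho_p^{(0)}\big|\lesssim e^{-\epsilon^2\alpha},\qquad
\lim_{\alpha\to\infty}\frac1\alpha\log S(A)\ge\sigma_{\rm tot}-\tfrac32N_f\epsilon^2 .
$$

Put $H=2+\sqrt{2k}$, and let $A$ be the open $\epsilon$-neighborhood of the polygonal path

$$
u-2\epsilon\ \longrightarrow\ u-2\epsilon+iH\ \longrightarrow\ 1-2\epsilon+iH .
$$

This corridor lies at distance $\epsilon$ from both the mass and the edge. By (10) and property (c), $h(u)\le\frac12\epsilon^2+\epsilon^2$. This gives the second statement.

The diagrams of (21) in which no chain makes a step add up to $\rho_p^{(0)}$. By (22), the first statement follows if every chain with between $1$ and $k$ steps costs at least $q(u)+\epsilon^2$. Note that $q\ge\epsilon^2$ on $A$, and that each $\zeta\in A$ has $\operatorname{Re}\zeta\le u-\epsilon$ or $|\zeta|\ge H-\epsilon$.

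Consider first a chain with $c=b$ at every step. If it ends at a point with $\operatorname{Re}\zeta\le u-\epsilon$, its last term alone is at least $(1-u+\epsilon)^2\ge q(u)+\epsilon^2$. Otherwise its steps cost at least $(H-\epsilon-u)^2/2k\ge1>q(u)$, and its last term is at least $\epsilon^2$.

Any other chain has a first step $\zeta\to\eta$ of cost $q(\zeta)+q(\eta)$. By what we have just shown, the steps before it together with $q(\zeta)$ cost at least $q(u)$. Since $q(\eta)\ge\epsilon^2$, Theorem 4 follows.

## VII. CONCLUSIONS

We have determined the exponential rate of the sign problem in bounded windows of the microscopic spectrum of Osborn's model, for any fixed number of massive quarks. The oscillations found in [3] come from chains with a single step. Longer chains appear in the higher correlation functions and give larger contributions. The exponent of the average phase is recovered only as the number of steps goes to infinity.

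Since many short steps cost less than one long step, the sign problem of a window is governed by the gaps that separate the quark mass from the edge of the spectrum. This is why a thin corridor retains the full exponent, and why removing a region inside the half-strip gains at most a factor $e^{N_f/2}$ per eigenvalue.

These bounds apply to methods that reproduce the complex eigenvalue distribution by weighted sampling. They do not restrict methods aimed only at observables such as the chiral condensate, for which the subset method [14] avoids the sign problem of this model. We have not determined subexponential factors, nor treated correlation functions whose order grows with $\alpha$.

## APPENDIX A: TOTAL VARIATION OF A COMPLEX DETERMINANTAL MEASURE

In this appendix we prove (24). The closest earlier estimate is the one for pairs of physical free fermion states in [11], where an infinitesimal form of (A2) below plays the same role.

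We begin in finite dimension $d$, with fermion operators $\gamma_i,\gamma_i^\dagger$. For any $d\times d$ matrix $L$, define a linear functional on the number conserving operators by

$$
\omega_L\big(\gamma_{i_1}^\dagger\cdots\gamma_{i_p}^\dagger\gamma_{j_p}\cdots\gamma_{j_1}\big)=\det[L_{i_rj_s}]_{r,s=1}^p .\tag{A1}
$$

If $0\le K\le1$, then $\omega_K$ is a state. After a unitary change of modes, it is the product state whose occupation probabilities are the eigenvalues of $K$. Thus $|\omega_K(O)|\le\|O\|$.

For vectors $a,a'$ we have

$$
\omega_{L+a\otimes a'}(O)=\omega_L(O)+\omega_L\Big(\Big\{\sum_ia_i\gamma_i\,,\ \Big[O,\sum_ja'_j\gamma_j^\dagger\Big]\Big\}\Big).\tag{A2}
$$

It is enough to check this on the monomials in (A1). The commutator deletes $\gamma_{j_s}$ with a factor $(-1)^{s-1}a'_{j_s}$. The anticommutator then deletes $\gamma^\dagger_{i_r}$ with a factor $(-1)^{r-1}a_{i_r}$. So (A2) is the cofactor formula for a rank one change of a determinant.

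The operator $\sum_ia_i\gamma_i$ has norm $\|a\|$. Each rank one change therefore multiplies the norm of the functional by at most $1+4\|a\|\|a'\|$. By iteration and continuity, $\|\omega_{L'}\|$ is bounded by the right hand side of (24).

From (A1) we also have

$$
\omega_{L'}\Big(\prod_it_i^{\gamma_i^\dagger\gamma_i}\Big)=\det\big(1+(t-1)L'\big).
$$

Group the modes into cells, and take $t$ constant on each cell. The coefficients of this polynomial are then the values of $\omega_{L'}$ on mutually orthogonal projections. A sum of these projections with unimodular coefficients has norm one. Hence the moduli of the coefficients add up to at most $\|\omega_{L'}\|$.

For $L^2(A)$, fix a finite measurable partition of $A$ and an orthonormal basis in which each vector is supported in one cell. Compression to the first $d$ basis vectors preserves $0\le K\le1$ and does not increase $\|a_i\|$ or $\|a_i'\|$. The compressions of $L'$ converge in trace norm, so the Taylor coefficients of the determinants converge. By Fatou's lemma, the joint distribution under $P$ of the numbers of points in the cells obeys the bound (24).

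Events specified by such numbers form an algebra that generates the $\sigma$-algebra of configurations. Taking the supremum over partitions therefore gives (24).

## APPENDIX B: THE PHASE QUENCHED PARTITION FUNCTION FOR ANY NUMBER OF FLAVORS

Here we prove the upper bound in Theorem 2. We write $\|F\|_n=\langle|F|^n\rangle^{1/n}$. With $X=2N(\Phi-i\mu\Psi)$ and $Y=2N(\Phi+i\mu\Psi)$ we have

$$
\det(\mathcal D+m)=m^\nu\det(m^2+Y^\dagger X).
$$

Let $\tau=(1-\mu^2)/(1+\mu^2)$. The Gaussian matrix $Y/\tau-X$ is independent of $X$. Its entries have variance $\beta=4N(1+\mu^2)(\tau^{-2}-1)$, which tends to $8\alpha$. Therefore $\tau^{-N}\det(m^2+Y^\dagger X)$ has the same distribution as

$$
F_m=\det(\tilde m^2+s^2+Gs),\qquad \tilde m^2=m^2/\tau .
$$

Here $s$ is the diagonal matrix of singular values of $X$, and $G$ is an independent $N\times N$ complex Gaussian matrix with entries of variance $\beta$.

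Since $F_0^n$ is holomorphic in $G$, we have $\langle F_0^n\rangle=\|\det s^2\|_n^n$. In the microscopic limit, the ratio of $\langle\prod_f\det(m_f^2+Y^\dagger X)\rangle$ to its value at zero masses is a nonzero constant times $W(m)/\Delta(m^2)$ [3]. By (16) this is $\asymp e^{\sum_fm_f}$. Hölder's inequality now gives

$$
\limsup_{N\to\infty}\langle|R_N|\rangle\lesssim\prod_f\Big(e^{-m_f}\limsup_{N\to\infty}\frac{\|F_{m_f}\|_n}{\|\det s^2\|_n}\Big).\tag{B1}
$$

We first establish a bound for the singular values alone,

$$
\|\det(a^2+s^2)\|_n\le e^a\,\|\det s^2\|_n\qquad(a\ge0).\tag{B2}
$$

The variables $\lambda_j=s_j^2/[4N(1+\mu^2)]$ have density proportional to $\Delta(\lambda)^2\prod_j\lambda_j^\nu e^{-\lambda_j}$. For $t>0$, let $\langle\cdots\rangle_t$ be the normalized average with the additional factor $\prod_j(\lambda_j+t)^n$, and let $\Gamma=\sum_j(\lambda_j+t)^{-1}$. Integration by parts with the vector field $\lambda_j/(\lambda_j+t)$ gives

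$$
\Big\langle t\Gamma^2+\nu\Gamma+n\sum_j\frac{\lambda_j}{(\lambda_j+t)^2}\Big\rangle_t=\Big\langle\sum_j\frac{\lambda_j}{\lambda_j+t}\Big\rangle_t\le N .
$$

Thus $\partial_t\log\|\prod_j(\lambda_j+t)\|_n=\langle\Gamma\rangle_t\le\sqrt{N/t}$. Integrating up to $t=a^2/[4N(1+\mu^2)]$ proves (B2).

For the average over $G$ we use the duality formula of Grela [15] (see also Corollary 2.5 of [16]). For a real diagonal matrix $\operatorname{diag}(d_j)$ it states that

$$
\mathbb E_G\big|\det(\operatorname{diag}(d_j)+G)\big|^{2n}=\mathbb E_Q\prod_{j=1}^N\det(d_j^2+Q^\dagger Q),
$$

where $Q$ is an $n\times n$ complex Gaussian matrix whose entries have the same variance as those of $G$. We take $d_j=s_j+\tilde m^2/s_j$. In terms of the eigenvalues $\beta r_i$ of $Q^\dagger Q$ this gives

$$
\mathbb E_G|F_m|^{2n}=C_n\int_{\mathbb R_+^n}\Delta(r)^2\prod_ie^{-r_i}\Pi(r_i)\,dr_i,\qquad
\Pi(r)=\prod_j\big[(\tilde m^2+s_j^2)^2+\beta rs_j^2\big].
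$$

We have $\Delta(r)^2\le\prod_i(1+r_i)^{2n-2}$, and $\Pi$ is increasing. It follows that

$$
\big(\mathbb E_G|F_m|^n\big)^{1/n}\le\big(\mathbb E_G|F_m|^{2n}\big)^{1/2n}\le C\sum_{l\ge1}l^{n-1}e^{-l/2}\,\Pi(l)^{1/2}.
$$

The product factorizes as $\Pi(l)=\det(a_+^2+s^2)\det(a_-^2+s^2)$, where

$$
2a_\pm=\sqrt{4\tilde m^2+\beta l}\pm\sqrt{\beta l}.
$$

The Cauchy–Schwarz inequality and (B2) give $\|\Pi(l)^{1/2}\|_n\le e^{(a_++a_-)/2}\|\det s^2\|_n$. By Minkowski's inequality and dominated convergence, the factor of (B1) with mass $m=2\alpha u$ is at most

$$
C\sum_{l\ge1}l^{n-1}\exp\Big(\sqrt{m^2+2\alpha l}-m-\frac l2\Big).
$$

For $l\ge32\alpha$ the exponent is at most $-l/4$. In general, with $l=2\alpha t$, it equals $\alpha(2\sqrt{u^2+t}-2u-t)$. Its maximum over $t\ge0$ is $\alpha(1-u)^2$ for $u<1$ and zero for $u\ge1$. Hence (B1) is $\lesssim e^{\alpha\sigma_{\rm tot}}$, as required.
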